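# THE ROUND COMPLEXITY OF CALIBRATION WITH LEARNED ACTUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A quadratic controller fitted from many noisy outputs pays for products of calibration errors, even when its first-order error ignores the output dimension. We determine how much of this cost adaptive probing can remove. There are $p$ outputs, $q$ state and action coordinates with $p$ at least a constant multiple of $q$, and $n$ energy-bounded probes with unit Gaussian noise. Systems are bounded and have at most $r$ decision directions above the first-order noise level. Put $\alpha=q/n+pr/n^2$ and $\beta=q/n+pq/n^2$. For equal state and action dimensions, the minimax excess over the rank-$r$ oracle after $k$ rounds is
$$r\min\{1,\ \alpha^{1-1/k}\beta^{1/k}+\beta^k\},$$
up to constants depending only on $k$. The first term is the cost of finding the encoder, and the second is the cost of inverting the learned action Hessian. With unrestricted rounds the rate is $r\min\{1,\alpha\}$ up to logarithms, for all state and action dimensions. Thus no fixed number of rounds lowers the consistency threshold $q+\sqrt{pq}$, whereas logarithmically many lower it to $q+\sqrt{pr}$, up to logarithms. The results concern open-loop decisions and do not include an observable certificate.

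## 1 INTRODUCTION

A calibration experiment should spend its effort on the inputs that a decision will use. Those inputs are initially unknown, so the experiment must be revised as data arrive. We ask: *when forecasts and action effects are learned from many noisy outputs, how much is each revision worth?*

Anonymous (2027) analyze a fixed orthogonal experiment. Their first-order decision error does not grow with the number of outputs. Their remainder does: it contains the product of action noise with forecast noise, and the product of action noise with itself. Independent repetitions remove the mean of the second product, but both products still fluctuate. They dominate the worst-case error once outputs outnumber probes. That analysis leaves open whether a different experiment could avoid them.

To see why it might, suppose the relevant input direction is known. Half of the budget can measure the response to that direction precisely. The other half can compare this response with every coordinate. One factor in each noise product is then small, and the variance falls by the input dimension. The obstacle is that the direction must be learned from the same kind of noisy product.

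We make three contributions. The first is the minimax rate for every fixed number of rounds, without logarithmic slack, when state and action dimensions agree. The second is the rate for unrestricted adaptation, up to logarithms. The third separates encoder selection from controller fitting: the two noise products respond differently to additional rounds. The upper bounds adapt subspace iteration and iterative refinement. The main work is in the lower bounds, which cover arbitrary estimators and arbitrary allocations of energy within each round.

## 2 DECISION LOSS, PROBE BUDGET, AND ROUNDS

We use the decision problem of Anonymous (2027). A state $x\in\mathbb R^d$ has $\mathbb Exx^\top=I$, and an action $u\in\mathbb R^m$ costs $\|Dx+Bu\|^2+\|u\|^2$. Both $D$ and $B$ have $p$ rows. Write
$$H=I+B^\top B,\qquad Y=B^\top D,\qquad T_*=H^{-1}Y,\qquad L=Y^\top H^{-1}Y.$$
A controller $u=-Tx$ of rank at most $r$ exceeds the best rank-$r$ controller by
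$$\mathcal E(T)=\|H^{1/2}(T-T_*)\|_{\rm F}^2-\sum_{j>r}\lambda_j(L)\ \ge 0. \tag{1}$$
Unmarked matrix norms are operator norms.

**Experiments.** Put $q=d+m$ and $\Theta=[D,B]$. The learner chooses $n$ probes $z_t\in\mathbb R^q$ and observes
$$y_t=\Theta z_t+\xi_t,\qquad \|z_t\|^2\le q,\qquad \xi_t\sim N(0,I_p)\ \text{independently}. \tag{2}$$
The total energy is at most $N=nq$. This is the budget of the orthogonal design with Gram matrix $nI_q$, which gives the calibration model of Anonymous (2027) with both noise scales equal to $n^{-1/2}$.

A *$k$-round* learner submits its probes in $k$ batches. Each batch, including its size, may depend on earlier responses and on independent randomness. One round means any nonadaptive design. We write $k=\infty$ when rounds are unrestricted.

**Systems and risks.** Let $\mathcal M$ contain the systems with
$$\|B\|\le1,\qquad \|D\|\le1,\qquad \lambda_{r+1}(L)\le q/n, \tag{3}$$
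where $\lambda_{d+1}=0$. This includes every system obeying the norm bounds whose rank-$r$ oracle loss is zero. Define
$$\mathfrak R_k=\inf\sup_{\mathcal M}\mathbb E\,\mathcal E(\widehat T),\qquad \mathfrak S_k=\inf\sup_{\mathcal M}\mathbb E\,\mathcal E(T_*\widehat P).$$
The infima range over $k$-round learners returning, respectively, a controller of rank at most $r$ and a rank-$r$ orthoprojector. The second risk supplies the true controller after the encoder is chosen. Hence $\mathfrak S_k\le\mathfrak R_k$.

**Standing assumptions.** Throughout, $1\le r\le\min(d,m)$ and $p\ge C_0q$ for a sufficiently large absolute constant $C_0$. The constants $c,C$ are absolute, and $c_k,C_k$ depend only on $k$. Set
$$\alpha=\frac qn+\frac{pr}{n^2},\qquad \beta=\frac qn+\frac{pq}{n^2},\qquad \rho_k=\alpha^{1-1/k}\beta^{1/k}. \tag{4}$$

## 3 PROBE THE DECISION SUBSPACE, THEN REVISE IT

**Theorem 1 (Minimax excess with $k$ rounds).** *Let $d=m$. For all $n,k\ge1$,*
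$$c_k\,r\min\{1,\rho_k+\beta^k\}\ \le\ \mathfrak R_k\ \le\ C_k\,r\min\{1,\rho_k+\beta^k\}. \tag{5}$$
*The upper bound holds for all $d,m$.*

The procedure uses each round to multiply $\Theta^\top\Theta$ by a thin matrix $V$. It measures $\Theta V$ precisely, measures $\Theta$ coarsely and independently, and multiplies the two estimates. The squared operator error is of order $\alpha$, compared with $\beta$ for the orthogonal design. One sequence of these products searches for the singular spaces of $Y$. A second sequence refines the solution of $HT=Y$.

**Theorem 2 (Unrestricted and growing numbers of rounds).** *For all $d,m$,*
$$c\,r\min\{1,\alpha\}\ \le\ \mathfrak R_\infty\ \le\ C\,r\min\{1,\alpha\log^8(nq)\}. \tag{6}$$
*The upper bound uses $O(\log(nq))$ rounds. If $d=m$, then for every $k$,*
$$\mathfrak R_k\ge c\,r\min\{1,k^{-7}\rho_k\}. \tag{7}$$

For $d=m$, adaptation therefore reduces the output-dependent excess from $prq/n^2$ to $pr^2/n^2$, up to logarithms, and no design reduces it further.

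The number of rounds is also nearly determined. Suppose $d=m$, the quantities $p,n$ are polynomial in $q$, $\beta\le1$, and $\beta/\alpha$ is a positive power of $q$. By (7), coming within a polylogarithmic factor of $r\alpha$ requires $\Omega(\log q/\log\log q)$ rounds.

## 4 WHAT A FEW ROUNDS CANNOT LEARN

### 4.1 FINDING THE ENCODER

**Theorem 3 (Selection with $k$ rounds).** *There is an absolute $C_1$ such that, if $d=m$ and $\beta/\alpha\ge(C_1k^7)^k$, then*
$$c\,r\min\{1,k^{-7}\rho_k\}\ \le\ \mathfrak S_k\ \le\ C\,r\min\{1,k^8\rho_k\}. \tag{8}$$

The lower bound hides a weak rank-$r$ signal in a random input subspace. It then limits how fast a design can align with that subspace. A scalar measure of alignment would lose the dependence on $r$, because a learner can make rapid progress on one direction by neglecting the others. We instead normalize the next round's alignment matrix by the current one. Integration by parts bounds the resulting trace, so in each round only a few directions can grow quickly.

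### 4.2 INVERTING THE ACTION HESSIAN

**Proposition 4 (A cost that remains when the encoder is known).** *If $d=m\ge30$ and $n\le p$, then*
$$\mathfrak R_k\ge c_k\,r\min\{1,\beta\}^k. \tag{9}$$
*This holds on systems in which only the first $r$ state coordinates affect the outputs.*

The energy budget leaves most action directions lightly probed. On those directions the Hessian remains uncertain at scale $\min\{1,\sqrt\beta\}$. We show that a round can shrink the lightly probed part of the optimal controller by at most this factor, up to a constant. Repeating the argument gives the power $k$.

## 5 INTERPRETATION AND LIMITATIONS

**Both terms are needed.** For $k\ge2$, the term $\beta^k$ exceeds $\rho_k$ exactly when $\beta^{k+1}>\alpha$. Table 1 evaluates the theorems in one family. At the smaller budget, two rounds find the encoder, but no fixed number learns the controller. At the larger budget, inversion limits the early rounds and selection limits the later ones.

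Table 1: The exponent $e$ in the minimax excess $q^{-e}$ as $q\to\infty$, for $d=m$, $r=1$ and $p=q^5$. The last column holds up to logarithms.

| Probes | Risk | $k=1$ | $k=2$ | $k=5$ | $k=10$ | $k=\infty$ |
|---|---|---|---|---|---|---|
| $q^{2.9}$ | Selection | 0 | 0.3 | 0.6 | 0.7 | – |
| $q^{2.9}$ | Controller | 0 | 0 | 0 | 0 | 0.8 |
| $q^{3.1}$ | Selection | 0.2 | 0.7 | 1.0 | 1.1 | – |
| $q^{3.1}$ | Controller | 0.2 | 0.4 | 1.0 | 1.1 | 1.2 |

**Relation to calibration and design.** The model, the two noise products, and the device of revealing the controller after selection come from Anonymous (2027). Their lower bound concerns a two-dimensional system under a fixed design. The one-round quantity $\beta$ has the form of the singular-subspace rate of Cai & Zhang (2018), and we do not claim that form as new.

Wagenmaker et al. (2021) obtain the optimal first-order rate of task-directed exploration. Lee et al. (2023) and He et al. (2026) give lower bounds for data-driven control. The effects studied here are invisible as $n\to\infty$ in fixed dimensions, since $\alpha\asymp\beta$ once $n\ge p$. Our polynomial gain also contrasts with sparse linear estimation, where adaptation improves the minimax error by at most a logarithm (Arias-Castro et al., 2013). We know of no earlier rate for this problem with more than one round.

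**Relation to matrix algorithms.** Root-type improvement from power iteration appears in Halko et al. (2011). Noisy and gap-free analyses are due to Hardt & Price (2014) and Balcan et al. (2016), and Lemma 5 is a variant of these. Bounding the growth of overlap with a planted subspace is the approach of Simchowitz et al. (2018). Exploiting the randomness left on unqueried directions is the approach of Braverman et al. (2020). Those two lower bounds count exact matrix–vector queries. Here a single round may touch every direction with unequal precision, and different rounds share the unknown output vectors. We handle this with normalized versions of the integration by parts behind the van Trees inequality (Gill & Levit, 1995).

**What is not proved.** The fixed-round lower bounds assume $d=m$; very unequal dimensions may give other rates. The powers of $k$ and of the logarithm are not optimized. The learner chooses state probes as well as action probes, and the noise is isotropic Gaussian. Systems with a large spectral tail, observable certificates for adaptive data, and closed-loop control are not treated.

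**Conclusion.** The output-dependent remainder of learned actuation is partly a consequence of the design. Adaptation can replace its input-dimension factor by the rank, up to logarithms, but cannot remove its output-dimension factor. Equation (5) gives the part of that improvement available after each round.

## REFERENCES

Anonymous. Decision-Sensitive Compression with Learned Actuation. ICLR submission, 2027.

E. Arias-Castro, E. J. Candès, and M. A. Davenport. On the Fundamental Limits of Adaptive Sensing. IEEE Transactions on Information Theory, 59(1), 2013.

M.-F. Balcan, S. S. Du, Y. Wang, and A. W. Yu. An Improved Gap-Dependency Analysis of the Noisy Power Method. COLT, 2016.

M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The Gradient Complexity of Linear Regression. COLT, 2020.

T. T. Cai and A. Zhang. Rate-Optimal Perturbation Bounds for Singular Subspaces with Applications to High-Dimensional Statistics. Annals of Statistics, 46(1), 2018.

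R. D. Gill and B. Y. Levit. Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound. Bernoulli, 1, 1995.

N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding Structure with Randomness. SIAM Review, 53(2), 2011.

M. Hardt and E. Price. The Noisy Power Method: A Meta Algorithm with Applications. NeurIPS, 2014.

J. He, F. Zhao, Y. Li, Y. Ju, F. Dörfler, and H. Hjalmarsson. Fundamental Limitations of Data-Driven Control: A Statistical Decision Perspective. arXiv:2608.01098, 2026.

B. D. Lee, I. Ziemann, A. Tsiamis, H. Sandberg, and N. Matni. The Fundamental Limitations of Learning Linear-Quadratic Regulators. arXiv:2303.15637, 2023.

R. J. Muirhead. Aspects of Multivariate Statistical Theory. Wiley, 1982.

M. Simchowitz, A. El Alaoui, and B. Recht. Tight Query Complexity Lower Bounds for PCA via Finite Sample Deformed Wigner Law. STOC, 2018.

R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.

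A. Wagenmaker, M. Simchowitz, and K. Jamieson. Task-Optimal Exploration in Linear Dynamical Systems. ICML, 2021.

## A PROOFS AND CONSTRUCTIONS

### A.1 GAUSSIAN FACTS AND THE EXCESS LOSS

Write $\|X\|_{L^h}=(\mathbb E\|X\|^h)^{1/h}$. An $i\times j$ standard Gaussian matrix $G$ satisfies (Vershynin, 2018, Chapter 4)
$$\|G\|_{L^h}\le C_h\sqrt{i+j},\qquad \mathbb E\|G^\top G-iI\|\le C(\sqrt{ij}+j). \tag{10}$$
By rotation invariance, $\|A_1GA_2\|_{L^h}\le C_h\|A_1\|\|A_2\|\sqrt{\operatorname{rank}A_1+\operatorname{rank}A_2}$ for fixed $A_1,A_2$. If $j\ge i+4$ and $s\ge1$, then (Halko et al., 2011, Proposition 10.4)
$$\Pr\Big\{\|G^\dagger\|\ge \frac{e\sqrt j}{j-i+1}\,s\Big\}\le s^{-(j-i+1)}. \tag{11}$$

Let $[X]_r$ denote singular-value truncation. Put $A_*=H^{-1/2}Y$, so $A_*^\top A_*=L$. For $T$ of rank at most $r$, the matrix $\Delta=H^{1/2}T-[A_*]_r$ has rank at most $2r$, and
$$\mathcal E(T)=\|\Delta\|_{\rm F}^2+2\langle\Delta,[A_*]_r-A_*\rangle.$$
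The last term is at most $2\sqrt{2r\lambda_{r+1}(L)}\,\|\Delta\|_{\rm F}$ in absolute value. On $\mathcal M$ we have $I\preceq H\preceq2I$, and therefore
$$\tfrac12\|\Delta\|_{\rm F}^2-4r\lambda_{r+1}(L)\ \le\ \mathcal E(T)\ \le\ Cr\big(\|T-T_*\|^2+q/n\big). \tag{12}$$
Also $\|T_*\|\le1$, and both $\sigma_{r+1}(Y)^2$ and $\sigma_{r+1}(T_*)^2$ are at most $2q/n$.

The zero controller and every $T_*P$ have excess at most $r$. All upper bounds are thus trivial when $n<Ckq$, since then $\alpha\ge c/k$. Appendices A.2–A.4 assume $n\ge Ckq$.

### A.2 ONE ROUND MULTIPLIES BY THE GRAM MATRIX

Put $\Gamma=\Theta^\top\Theta$ and note $\|\Theta\|\le\sqrt2$. Divide half of the probes among $3k$ *calls*, three per round.

A call takes $V\in\mathbb R^{q\times w}$ with $\|V\|\le1$ and $w\le q$. It spends half of its probes on the columns of $\sqrt qV$ and half on the columns of $\sqrt qI$. Averaging gives
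$$F=\Theta V+G_1/\sqrt{\nu_1},\qquad \widehat\Theta=\Theta+G_2/\sqrt{\nu_2},\qquad \nu_1\asymp\frac{nq}{kw},\quad \nu_2\asymp\frac nk,$$
with fresh standard Gaussian $G_1,G_2$. The call returns $\widehat\Theta^\top F=\Gamma V+E$, where
$$E=\Theta^\top G_1/\sqrt{\nu_1}+G_2^\top F/\sqrt{\nu_2}.$$
By (10), $\|F\|_{L^h}\le C_h(1+\sqrt{p/\nu_1})$. Condition on $F$ in the second term. For any contraction $U$ with $l$ columns, fixed before the call, we obtain conditionally on the past
$$\|U^\top E\|_{L^h}\le C_h\,k\sqrt{(l+w)\Big(\frac1n+\frac{pw}{qn^2}\Big)}. \tag{13}$$

Spend the other half of the probes in round one on four independent orthogonal designs. Multiplying their estimates in pairs gives two independent estimates $\widehat\Gamma,\widehat\Gamma'$ of $\Gamma$. For contractions $U,V$ with at most $w$ columns, independent of $\widehat\Gamma$, the same calculation gives
$$\|U^\top(\widehat\Gamma-\Gamma)V\|_{L^h}\le C_h\sqrt{w(1/n+p/n^2)}. \tag{14}$$
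The same bound holds for $\widehat\Gamma'$.

### A.3 SUBSPACE ITERATION WITH FEW STEPS

Let $\mathcal Y=\left[\begin{smallmatrix}0&Y^\top\\Y&0\end{smallmatrix}\right]$. Let $U_0$ contain orthonormal eigenvectors for its $2r$ eigenvalues of largest modulus.

**Lemma 5.** *Let $V_0,\dots,V_k$ have orthonormal columns, with $\operatorname{ran}V_t\supseteq\operatorname{ran}(\mathcal YV_{t-1}+E_t)$. Suppose $U_0^\top V_0$ has full row rank. Put*
$$\omega=\|(U_0^\top V_0)^\dagger\|^2,\quad \eta=\max_t\max\{\|E_t\|,\sqrt\omega\,\|U_0^\top E_t\|\},\quad \theta=\sigma_{r+1}(Y)+20k^{3/2}\eta,$$
*and suppose $\theta>0$. Then $\|(I-V_jV_j^\top)\mathcal Y\|\le5\sqrt k\,\theta\,\omega^{1/(2j)}$ for $1\le j\le k$.*

*Proof.* Let $U$ contain the eigenvectors whose eigenvalues exceed $\theta$ in modulus, and let $\Lambda$ be the diagonal matrix of those eigenvalues. The columns of $U$ are among those of $U_0$. Put $R_t=(U^\top V_t)^\dagger$ and $Q_t=R_t^\top R_t$. When $U^\top V_t$ has full row rank,
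$$v^\top Q_tv=\min\{\|x\|^2:x\in\operatorname{ran}V_t,\ U^\top x=v\}.$$
We have $Q_0\preceq\omega I$ and $\omega\ge1$.

Assume inductively that $U^\top V_t$ has full row rank and $\|Q_t\|\le16k\omega$. Then $\|R_t\|\|U^\top E_{t+1}\|/\theta\le1/(5k)$. For every $v$, the equation $(\Lambda+U^\top E_{t+1}R_t)a=v$ therefore has a solution, and
$$\|R_ta\|\le\big(1-\tfrac1{5k}\big)^{-1}\|R_t\Lambda^{-1}v\|.$$
The vector $x=(\mathcal YV_t+E_{t+1})R_ta$ lies in $\operatorname{ran}V_{t+1}$. It satisfies $U^\top x=v$ and $\|(I-UU^\top)x\|\le(\theta+\eta)\|R_ta\|$. Hence full row rank persists, and
$$Q_{t+1}\preceq I+(1+1/k)^2\theta^2\Lambda^{-1}Q_t\Lambda^{-1}.$$
With $J=\theta^2\Lambda^{-2}\preceq I$, iteration gives $Q_j\preceq I+e^2\{(j-1)J+\omega J^j\}$. This closes the induction.

Put $\theta_j=\theta\omega^{1/(2j)}$. Let $v$ be a unit vector supported on eigenvalues of modulus above $\theta_j$. Then
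$$\operatorname{dist}(U\Lambda v,\operatorname{ran}V_j)^2\le v^\top\Lambda(Q_j-I)\Lambda v\le e^2\theta^2(j-1+\omega^{1/j})\le e^2k\theta_j^2.$$
The rest of $\mathcal Y$ has norm at most $\theta_j$. □

Take width $w=\min\{q,\lceil20r+N/p\rceil\}$. Then $pw/n^2\le C\alpha$ and $q/w\le\beta/\alpha$. Let $V_0$ be an orthonormal basis for the range of a Gaussian $q\times w$ matrix $G$. If $w=q$, then $\omega=1$. Otherwise $\omega\le\|G\|^2\|(U_0^\top G)^\dagger\|^2$, and (10)–(11) give $\|\omega\|_{L^2}\le Cq/w$.

Let $\Pi_x,\Pi_u$ project onto the state and action coordinates. Since $\mathcal Y=\Pi_x\Gamma\Pi_u+\Pi_u\Gamma\Pi_x$, two calls in round $t$ return $\mathcal YV_{t-1}+E_t$. Let $V_t$ be an orthonormal basis of a $w$-dimensional space containing its range. By (13), conditionally on the past,
$$\|E_t\|_{L^2}\le Ck\sqrt\alpha,\qquad \|U_0^\top E_t\|_{L^2}\le Ck\sqrt{\alpha w/q}.$$
Lemma 5 now gives $\|(I-V_jV_j^\top)\mathcal Y\|_{L^2}\le Ck^4\sqrt{\rho_j}$.

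After round $j$, form
$$V_jV_j^\top(\Pi_x\widehat\Gamma\Pi_u+\Pi_u\widehat\Gamma\Pi_x)V_jV_j^\top.$$
Its distance from $\mathcal Y$ is at most $2\|(I-V_jV_j^\top)\mathcal Y\|$ plus a noise term. That term has $L^2$ norm at most $C\sqrt\alpha$ by (14), because $V_j$ is independent of $\widehat\Gamma$. Let $\widehat Y_j$ be the rank-$r$ truncation of the lower-left block. Truncation at most doubles the error and adds $\sigma_{r+1}(Y)$. Thus
$$\|\widehat Y_j-Y\|_{L^2}\le Ck^4\sqrt{\rho_j},\qquad 1\le j\le k. \tag{15}$$

Let $\widehat P$ be a rank-$r$ projector whose range contains the row space of $\widehat Y_k$. Then $\|T_*(I-\widehat P)\|\le\|Y-\widehat Y_k\|$. With (12), this proves the upper bound in Theorem 3.

### A.4 UPPER BOUNDS FOR THE CONTROLLER

Choose a preconditioner $\widehat H\succeq I$ and set $T_0=0$. In round $j$, apply the third call to an orthonormal basis $O_j$ of the column space of $T_{j-1}$, placed in the action coordinates. This yields $HO_j+E_j'$. Update
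$$T_j=T_{j-1}+\widehat H^{-1}\big\{\widehat Y_j-(HO_j+E_j')O_j^\top T_{j-1}\big\}.$$
The rows of $T_j$ lie in the sum of the row spaces of $\widehat Y_1,\dots,\widehat Y_j$. So $\operatorname{rank}T_j\le jr$, and (13) gives $\|E_j'\|_{L^h}\le C_hk^{3/2}\sqrt\alpha$ conditionally on the past.

Put $e_j=\|T_j-T_*\|$ and $\zeta=\|I-\widehat H^{-1}H\|$. Then $e_0\le1$ and
$$e_j\le(\zeta+\|E_j'\|)e_{j-1}+\|\widehat Y_j-Y\|+\|E_j'\|. \tag{16}$$
Return $[T_k]_r$. By (12), its excess is at most $Cr(e_k^2+q/n)$.

**Fixed $k$.** Let $\widehat H-I$ be a positive semidefinite matrix nearest in operator norm to the action block of $\widehat\Gamma'$. By (14), $\|\zeta\|_{L^h}\le C_h\sqrt\beta$. The noise defining $\zeta$ and the $E_j'$ is independent of the $\widehat Y_j$. Condition on the latter, expand (16), and apply Hölder's inequality:
$$\|e_k\|_{L^2}\le C_k\Big(\beta^{k/2}+\sum_{j=1}^k\sqrt{\beta^{k-j}\rho_j}\Big).$$
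The logarithm of $\beta^{k-j}\rho_j$ is convex in $j$. Each such term is therefore at most the larger of the endpoint values $\beta^k$ and $\rho_k$. This proves the upper bound in (5).

**Unrestricted rounds.** Take $k=2\lceil\log_2(nq)\rceil$ and $\widehat H=\frac32I$, so $\zeta\le1/3$. We may assume that $k^3\alpha$ is a small constant, since otherwise the zero controller suffices. Then (15)–(16) give
$$\|e_j\|_{L^2}\le\tfrac12\|e_{j-1}\|_{L^2}+Ck^4\sqrt{\rho_j}.$$
Always $\rho_j\le q\alpha$, and $\rho_j\le2\alpha$ for $j\ge k/2$. Hence $\|e_k\|_{L^2}\le Ck^4\sqrt\alpha$. This proves the upper bound in (6).

### A.5 THE SCORE OF AN ADAPTIVE EXPERIMENT

Each lower bound draws a covariance $\Sigma$ and then draws independent system rows from $N(0,\Sigma/p)$. Worst-case risk is at least the prior expectation of the excess on the event $\Theta\in\mathcal M$. We may fix the learner's randomness. We pad each batch with zero probes so that its length is deterministic. Only the bound $\sum_t\|z_t\|^2\le N$ is used.

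Stack the probes and responses observed so far as the rows of $Z$ and $\mathbf Y$. Put $W=Z^\top Z$ and $\mathsf C=I+Z\Sigma Z^\top/p$. Each probe is a function of earlier responses. The likelihood of $\Sigma$ is therefore the fixed-design likelihood at the realized design. Up to a constant, its logarithm is
$$-\tfrac p2\log\det\mathsf C-\tfrac12\operatorname{tr}(\mathsf C^{-1}\mathbf Y\mathbf Y^\top).$$
Let $\mathsf L$ be the lower Cholesky factor of $\mathsf C$. Let $g_t^\top$ and $u_t^\top$ be the rows of $\mathsf L^{-1}\mathbf Y$ and $\mathsf L^{-1}Z$. Differentiating in $\Sigma$ gives the score
$$\mathcal S=\frac{M^\top M-p\widetilde W}{2p},\qquad M=\sum_tg_tu_t^\top,\qquad \widetilde W=\sum_tu_tu_t^\top=Z^\top\mathsf C^{-1}Z. \tag{17}$$

Given $\Sigma$ and the past, the standardized innovation $g_t$ is $N(0,I_p)$. The vector $u_t$ depends only on $\Sigma,z_1,\dots,z_t$. Let $M_{(i)}$ and $\widetilde W_{(i)}$ be the contributions of round $i$. Given $\Sigma$ and earlier rounds, $\widetilde W_{(i)}$ is then fixed, and $M_{(i)}$ has independent $N(0,\widetilde W_{(i)})$ rows. The formula for $\widetilde W$ also gives
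$$\widetilde W\preceq W(I+bW/p)^{-1}\preceq W\ \text{ if }\Sigma\succeq bI\succeq0,\qquad V^\top\widetilde WV\preceq pI\ \text{ if }\Sigma=VV^\top. \tag{18}$$

**Lemma 6 (Score moments).** *Fix $\Sigma$ and $V\in\mathbb R^{q\times r}$.*

*(a) For any number of rounds, if $\operatorname{tr}(V^\top\widetilde WV)\le\varrho$ surely, then $\mathbb E\|2\mathcal SV\|_{\rm F}^2\le18N\varrho/p$.*

*(b) Consider the score after $j\le k$ rounds. Let $0\prec K_1\preceq\dots\preceq K_j$, where $K_i$ is determined before round $i$ and $V^\top\widetilde W_{(i)}V\preceq NK_i$. Then $\mathbb E\|2\mathcal SVK_j^{-1/2}\|_{\rm F}^2\le2k^4N^2r/p$.*

*Proof.* (a) Let $M_t$ be the partial sum in (17). The process $2p\mathcal SV$ is a martingale with increments
$$u_tg_t^\top M_{t-1}V+M_{t-1}^\top g_tu_t^\top V+(\|g_t\|^2-p)u_tu_t^\top V.$$
The conditional second moment of an increment is at most
$$2\|u_t\|^2\|M_{t-1}V\|_{\rm F}^2+2\|M_{t-1}\|_{\rm F}^2\|V^\top u_t\|^2+2p\|u_t\|^2\|V^\top u_t\|^2.$$
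Surely $\sum\|u_t\|^2\le N$ and $\sum\|V^\top u_t\|^2\le\varrho$. Doob's inequality gives $\mathbb E\max_t\|M_t\|_{\rm F}^2\le4pN$ and $\mathbb E\max_t\|M_tV\|_{\rm F}^2\le4p\varrho$. The total is at most $18pN\varrho$.

(b) Write $2p\mathcal S=\sum_{i,l\le j}X_{il}$, where $X_{il}=M_{(i)}^\top M_{(l)}-p\mathbf 1_{i=l}\widetilde W_{(i)}$. Put $F_l=VK_l^{-1/2}$. Monotonicity gives $\|X_{il}F_j\|_{\rm F}\le\|X_{il}F_l\|_{\rm F}$.

The conditional row covariances of $M_{(i)}$ and $M_{(l)}F_l$ have traces at most $N$ and $Nr$. For $i\ne l$, integrate the later round first to get $\mathbb E\|X_{il}F_l\|_{\rm F}^2\le pN^2r$. For $i=l$, use
$$\mathbb E\|(xx^\top-S)F\|_{\rm F}^2=\operatorname{tr}S\,\operatorname{tr}(F^\top SF)+\|SF\|_{\rm F}^2,\qquad x\sim N(0,S),$$
which gives $2pN^2r$. Sum the at most $k^2$ terms by the triangle inequality. □

Suppose now that $\Sigma$ is a polynomial function of a standard Gaussian matrix $A$. Let $\mathcal S_A$ be the score with respect to $A$. Integrating by parts in $A$ with the data held fixed gives
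$$\mathbb E\langle A,F\rangle=\mathbb E\operatorname{div}_AF+\mathbb E\langle\mathcal S_A,F\rangle. \tag{19}$$
We apply this to smooth fields $F(A,\text{data})$ which, with their derivatives, grow at most polynomially in $A$, uniformly in the data. Lemma 6 supplies the remaining integrability.

### A.6 THE LOWER BOUND FOR UNRESTRICTED ROUNDS

Put $g=\max(d,m)$ and $\tau^2=\epsilon^2\min\{1,\alpha\}$, where $\epsilon$ is a small absolute constant. Let $A\in\mathbb R^{g\times r}$ and $X\in\mathbb R^{p\times r}$ be independent standard Gaussian matrices.

Define $V\in\mathbb R^{q\times r}$ in two blocks. The larger input block is $\tau A/\sqrt g$; in a tie, take this to be the action block. The other block is $\epsilon[I_r;0]$. Set $\Theta=XV^\top/\sqrt p$. Then $\Sigma=VV^\top$ and the oracle loss is zero.

By (18), Lemma 6(a) applies with $\varrho=\min\{pr,N\|V\|^2\}$. For small $\epsilon$ we have $\mathbb E\|V\|^2\le1$. Since $\alpha=q^2(N+pr)/N^2$ and $q\le2g$,
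$$\mathbb E\|\mathcal S_A\|_{\rm F}^2\le\frac{18\tau^2N}{gp}\min\{pr,N\}\le\frac{144\tau^2}{\alpha}\,gr\le gr.$$
Use (19) with $F=A-\widehat A$ for any bounded estimator $\widehat A$. It gives $gr=\mathbb E\langle A-\mathcal S_A,A-\widehat A\rangle$. The score has conditional mean zero given $A$, so Cauchy–Schwarz yields
$$\mathbb E\|\widehat A-A\|_{\rm F}^2\ge gr/2. \tag{20}$$

Let $\mathcal G$ be the event that $\|A\|\le K\sqrt g$ and $\|X^\top X/p-I\|\le\epsilon$. If $\epsilon\le1/(2+2K^2)$, then $\|\Theta\|^2\le\epsilon$ on $\mathcal G$, so $\Theta\in\mathcal M$. On this event a fixed block of $T_*$, or its transpose, equals $\epsilon\tau(A+E)/\sqrt g$ with $\|E\|_{\rm F}\le3\epsilon K\sqrt{gr}$.

Define $\widehat A$ by rescaling the same block of $\widehat T$ and projecting onto the Frobenius ball of radius $K\sqrt{gr}$. Then
$$\mathbb E\|\widehat A-A\|_{\rm F}^2\le\frac{2g}{\epsilon^2\tau^2}\mathbb E[\mathcal E(\widehat T);\mathcal G]+18\epsilon^2K^2gr+CK^2gr\Pr(\mathcal G^c)^{1/2}.$$
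By (10), $\Pr(\mathcal G^c)\le CK^{-8}+C/(\epsilon\sqrt{C_0})$. Choose $K$ large, then $\epsilon$ small, then $C_0$ large, so that the last two terms total at most $gr/4$. Now (20) gives $\mathbb E[\mathcal E(\widehat T);\mathcal G]\ge\epsilon^2\tau^2r/8$. This is the lower bound in (6).

### A.7 GROWTH OF ALIGNMENT: THE LOWER BOUND IN THEOREM 3

Let $V\in\mathbb R^{q\times r}$ be standard Gaussian, with state and action blocks $V_x,V_u$. Take
$$\Sigma=\tfrac1{16}I+\frac\sigma qVV^\top,\qquad 0<\sigma\le\tfrac1{16},\qquad \mu=\frac{\sigma^2n^2}{p},\qquad \ell=r+\frac Np.$$
Let $W_j$ be the design Gram matrix through round $j$, with $W_0=0$. Define
$$\Omega_j=\frac1NW_j\Big(I+\frac{W_j}{16p}\Big)^{-1},\qquad K_j=I+V^\top\Omega_jV.$$
The matrix $\Omega_j$ is determined by the first $j-1$ rounds and increases with $j$. It satisfies $\operatorname{tr}\Omega_j\le1$ and $\|\Omega_j\|\le16p/N$.

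**Lemma 7 (One round of alignment).** *Let $0\le j\le k$. Let $\Omega\succeq0$ be a function of the first $j$ rounds, with $\operatorname{tr}\Omega\le1$ and $\|\Omega\|\le w$. Then $\Phi=\operatorname{tr}(K_j^{-1}V^\top\Omega V)$ satisfies*
$$\mathbb E\Phi\le2r+8wr\,(r+k^4\mu\mathbf 1_{j\ge1}).$$

*Proof.* Write $K=K_j$. Apply (19) to the first $j$ rounds with $F=\Omega VK^{-1}$, so that $\langle V,F\rangle=\Phi$. Both $\Omega$ and $\Omega_j$ are fixed when the data are fixed. Differentiation gives
$$\operatorname{div}F=\operatorname{tr}\Omega\,\operatorname{tr}K^{-1}-\langle\Omega VK^{-1},\Omega_jVK^{-1}\rangle-\langle\Omega VK^{-1/2},\Omega_jVK^{-1/2}\rangle\operatorname{tr}K^{-1}.$$
We have $K\succeq I$, and
$$\|\Omega VK^{-1/2}\|_{\rm F}^2\le w\Phi,\qquad \|\Omega_jVK^{-1/2}\|_{\rm F}\le\|\Omega_j^{1/2}\|_{\rm F}\|\Omega_j^{1/2}VK^{-1/2}\|\le1.$$
Hence $\operatorname{div}F\le r+2r\sqrt{w\Phi}$.

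The score in $V$ is $\mathcal S_V=(2\sigma/q)\mathcal SV$, and it vanishes when $j=0$. By (18), Lemma 6(b) applies and gives $\mathbb E\|\mathcal S_VK^{-1/2}\|_{\rm F}^2\le2k^4\mu r$. Cauchy–Schwarz now yields
$$\mathbb E\Phi\le r+\Big(2r+\sqrt{2k^4\mu r}\,\mathbf 1_{j\ge1}\Big)\sqrt{w\,\mathbb E\Phi}.$$
Finally, $x\le a+b\sqrt x$ implies $x\le2a+b^2$. □

**Iterating over most directions.** Treat the chosen encoder as one more design. Put $\Omega_{k+1}=\widehat P/r$ on the state coordinates, and $K_{k+1}=I+V^\top\Omega_{k+1}V$. Let $h=r/(10(k+1))$.

For each $0\le j\le k$, remove from $\Omega_{j+1}$ its eigencomponents with eigenvalue above $1/h$. Fewer than $h$ are removed. The remainder $\Omega$ has norm at most $Ck/\ell$ if $j<k$, and at most $1/r$ if $j=k$. Let $\Phi_j$ be its trace statistic from Lemma 7.

Fewer than $h$ eigenvalues of $K_j^{-1/2}V^\top\Omega VK_j^{-1/2}$ exceed $\Phi_j/h$. So on a subspace of $\mathbb R^r$ of codimension less than $2h$,
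$$v^\top K_{j+1}v\le(1+\Phi_j/h)\,v^\top K_jv.$$
With probability at least $0.9$, every $\Phi_j$ is at most $10(k+1)$ times its bound in Lemma 7. Intersect the $k+1$ subspaces and use $K_0=I$. On a subspace of dimension at least $4r/5$,
$$\frac{\|\widehat PV_xv\|^2}{r}\le(Ck^7)^{k+1}\Big(1+\frac\mu\ell\Big)^{k-1}\Big(1+\frac\mu r\Big)\|v\|^2. \tag{21}$$

Choose
$$\mu_0=c_0k^{-7}\ell^{1-1/k}q^{1/k},\qquad \sigma^2=\min\{16^{-2},\ \mu_0p/n^2\},$$
so that $\mu\le\mu_0$. We have $\alpha=p\ell/n^2$ and $q/\ell\le\beta/\alpha\le q/\ell+1$. Take $C_1$ large relative to $1/c_0$. The hypothesis of Theorem 3 then has three consequences: $\mu_0\ge\ell$; both $q/r$ and $p/n$ exceed a large absolute constant; and $\sigma^2\ge c\min\{1,k^{-7}\rho_k\}$.

The right side of (21) is now at most $(Ck^7)^{k+1}(2c_0k^{-7})^k(q/r)\|v\|^2$. For a small absolute $c_0$, uniformly in $k$, this gives
$$\|\widehat PV_xv\|^2\le q\|v\|^2/8\quad\text{on a subspace of dimension at least }4r/5. \tag{22}$$

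**From alignment to loss.** By (10), the following hold with probability at least $0.9$. All squared singular values of $V_x$ and $V_u$ lie in $[q/4,q]$, and $\|\Theta^\top\Theta-\Sigma\|\le\chi:=C\sqrt{q/p}$.

On this event $\|\Theta\|\le1$, and $Y$ is within $\chi$ of the rank-$r$ matrix $Y_0=(\sigma/q)V_uV_x^\top$. Thus $\lambda_{r+1}(L)\le\chi^2\le q/n$ and $\Theta\in\mathcal M$. Also $\|[A_*]_r-H^{-1/2}Y_0\|_{\rm F}\le2\sqrt{2r}\,\chi$.

By (22), $\|(I-\widehat P)V_x\|_{\rm F}^2\ge rq/10$. Therefore $\|H^{-1/2}Y_0(I-\widehat P)\|_{\rm F}^2\ge r\sigma^2/80$. For $T=T_*\widehat P$, the matrix $\Delta$ in (12) satisfies $\|\Delta\|_{\rm F}\ge\|[A_*]_r(I-\widehat P)\|_{\rm F}$. Hence
$$\mathcal E(T_*\widehat P)\ge cr\sigma^2-Crq/p.$$
Since $\mu_0\ge\ell$, we have $\sigma^2\ge\min\{16^{-2},q/n\}$. The last term is absorbed because $p/q$ and $p/n$ are large. So the excess is at least $cr\sigma^2$, on a system in $\mathcal M$, with probability at least $0.8$. This proves Theorem 3. □

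### A.8 LIGHTLY PROBED ACTIONS: PROOF OF PROPOSITION 4

**The prior.** Put $\delta=\min\{1/4,\sqrt{pm}/n\}$. Since $n\le p$, we have $\delta^2\ge\min\{1,\beta\}/16$. Let $\Sigma=\delta J$, where the symmetric $m\times m$ matrix $J$ has density proportional to
$$\det(J)^m\det(I-J)^m\quad\text{on }0\prec J\prec I.$$
This is a matrix beta law. Its eigenvalues are distributed as those of $(S_1+S_2)^{-1}S_1$, for independent standard Wishart matrices with $3m+1$ degrees of freedom (Muirhead, 1982, Section 3.3). By (10)–(11),
$$\mathbb E\|J^{-1}\|=\mathbb E\|(I-J)^{-1}\|\le1+\mathbb E\|S_1^{-1}\|\,\mathbb E\|S_2\|\le C.$$
The prior score is $\mathcal S_0=(m/\delta)\{J^{-1}-(I-J)^{-1}\}$, so $\mathbb E\|\mathcal S_0\|\le Cm/\delta$.

Let $O$ be an independent uniformly random $m\times r$ matrix with orthonormal columns. Set
$$D=\begin{bmatrix}I_r&0\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}O^\top/4\\B_1\end{bmatrix},$$
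where $B_1$ has $p'=p-r$ independent $N(0,\Sigma/p')$ rows. Define
$$\bar H=I+OO^\top/16+\Sigma,\qquad X=\bar H^{-1}O.$$
Surely $\frac34I\preceq\bar H^{-1}\preceq I$. Condition on $O$ and on the noise in the first $r$ outputs. Appendix A.5 then applies to the other $p'$ outputs and the action parts of the probes.

**The score on light directions.** Let $W_j$ now be the action Gram matrix through round $j$. Let $P_j$ project onto its eigenvectors with eigenvalue at most $10N/m=20n$. Then $\operatorname{rank}P_j\ge0.9m$, and $P_j$ is determined by the first $j-1$ rounds.

After enlarging the probability space, write $M_{(i)}=G_i\widetilde W_{(i)}^{1/2}$ with independent standard Gaussian $p'\times m$ matrices $G_i$. Then $M=\mathbf GR$, where $\mathbf G=[G_1,\dots,G_j]$ and $R^\top R=\widetilde W\preceq W_j$. By (17), the score after $j$ rounds satisfies, pathwise,
$$\|P_j\mathcal SP_j\|\le\frac{20n}{2p'}\|\mathbf G^\top\mathbf G-p'I\|.$$
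Together with (10), this gives
$$\mathbb E\|P_j(\mathcal S_0+\mathcal S)P_j\|\le Cm/\delta+Ckn\sqrt{m/p}\le Ckm/\delta. \tag{23}$$

**Lemma 8 (One round of refinement).** *Let $1\le j\le k$. Let $\widehat X$ and an orthoprojector $P'$ of rank at least $0.9m$ be functions of the first $j$ rounds. With the convention $0/0=0$,*
$$\mathbb E\,\frac{\|P_jX\|_{\rm F}}{\|P'(X-\widehat X)\|_{\rm F}}\le\frac{Ck}{\delta}.$$

*Proof.* Put $P=P_j$, $U=PX$ and $E=P'(X-\widehat X)$. Write $u=\|U\|_{\rm F}$ and $e=\|E\|_{\rm F}$. For $s>0$, define
$$F=\phi\operatorname{sym}(PEU^\top),\qquad \phi=(e^2+s^2)^{-1/2}(u^2+s^2)^{-1/2},$$
where $\operatorname{sym}(A)=(A+A^\top)/2$. This field has nuclear norm at most one. It takes values in the space $\mathbb S$ of symmetric matrices $Q$ with $Q=PQP$.

For fixed data, the posterior density of $\Sigma$ is smooth and vanishes on the boundary of its bounded support. Integration by parts and (23) give
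$$-\mathbb E\operatorname{div}_\Sigma F=\mathbb E\langle\mathcal S_0+\mathcal S,F\rangle\le Ckm/\delta. \tag{24}$$

Only directions $Q\in\mathbb S$ contribute to the divergence. Along them, $dE=-P'\bar H^{-1}QU$ and $dU=-P\bar H^{-1}QU$. Thus
$$-d(PEU^\top)=(PP'\bar H^{-1}P)\,Q\,(UU^\top)+(PEU^\top)\,Q\,(P\bar H^{-1}P).$$
For matrices with $A_i=PA_iP$, the map $Q\mapsto\operatorname{sym}(A_1QA_2)$ on $\mathbb S$ has trace $\frac12(\operatorname{tr}A_1\operatorname{tr}A_2+\langle A_1,A_2\rangle)$. The nuclear norm of $I-PP'$ is at most $0.2m$, so $\operatorname{tr}(PP'\bar H^{-1})\ge m/2$.

The first term therefore has trace at least $(m/4-1/2)u^2$. The second has trace at most $(m+1)eu/2$ in absolute value.

It remains to differentiate $\phi$ in the direction $Q=\operatorname{sym}(PEU^\top)$, whose norm is at most $eu$. In that direction $\|dE\|_{\rm F}$ and $\|dU\|_{\rm F}$ are at most $eu^2$. Hence $|d\phi|\le\phi(u^2+eu)$. Since $m\ge30$ and $\phi eu\le1$,
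$$-\operatorname{div}_\Sigma F\ge\tfrac m5\,\phi u^2-m.$$
Insert this into (24) and let $s\downarrow0$ by monotone convergence. □

**Iterating.** The first design is independent of $O$, so $\mathbb E\|(I-P_1)O\|_{\rm F}^2\le r/10$. With probability at least $0.8$, we have $\|P_1O\|_{\rm F}^2\ge r/2$ and hence $\|P_1X\|_{\rm F}\ge0.4\sqrt r$.

For $j<k$, apply Lemma 8 with $\widehat X=0$ and $P'=P_{j+1}$. For $j=k$, take $P'=I$ and let $\widehat X$ be four times the first $r$ columns of $\widehat T$. By Markov's inequality, all $k$ ratios are at most $Ck^2/\delta$ with probability at least $0.9$. Multiplying them shows that, with probability at least $0.7$,
$$\|X-\widehat X\|_{\rm F}\ge c_k\delta^k\sqrt r.$$

With probability at least $0.9$, $\|B_1^\top B_1-\Sigma\|\le C\sqrt{m/p}$. The system then belongs to $\mathcal M$ and has zero oracle loss. Since $T_*=\frac14H^{-1}[O,0]$, with probability at least $0.6$ we obtain
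$$\sqrt{\mathcal E(\widehat T)}\ge\tfrac14\sqrt r\,\big(c_k\delta^k-C\sqrt{m/p}\big).$$
This proves (9) if $\delta^{2k}\ge C_km/p$ for a sufficiently large $C_k$. Otherwise $n\le p$ gives $\delta^{2k}\le C_k\min\{1,\alpha\}$, and Appendix A.6 proves (9). For $d=m$, that construction also uses only the first $r$ state coordinates. □

### A.9 COMPLETING THEOREMS 1 AND 2

If $\beta/\alpha\ge(C_1k^7)^k$, then (7) follows from Theorem 3 and $\mathfrak R_k\ge\mathfrak S_k$. Otherwise $k^{-7}\rho_k\le C_1\alpha$, and (7) follows from Appendix A.6. This completes Theorem 2.

For Theorem 1, (7) supplies the term $\rho_k$. Proposition 4 supplies the term $\beta^k$ when $m\ge30$ and $n\le p$. In the remaining cases $\beta\le60\alpha$, so Appendix A.6 supplies it. The larger of two lower bounds is at least half their sum, which gives (5). □
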